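# Choosing without Learning: Partial Lexicographic Preference Trees under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A *partial lexicographic preference tree* (PLP-tree) over $p$ binary issues can take exponentially many comparisons to learn. We show that choosing optimally for its owner takes far fewer, even if only feasible outcomes may be compared. We assume error-free answers and place no bound on the size of the tree. (i) The best $r$ outcomes of an $n$-outcome catalogue can be found, for any $r$, with $O(p\log p\log n)$ expected comparisons. (ii) If the feasible set is closed under subsets and 1 is always the preferred value, a best outcome can be found with $O(p\log^3p)$ comparisons, in polynomial time given a linear optimization oracle. The second bound is optimal up to logarithmic factors, and so is the first for catalogues of polynomial size. (iii) For arbitrary trees and feasible sets, $p^2$ comparisons and polynomially many calls to a feasibility oracle suffice. With that access, $\Omega(p^{21/20})$ comparisons are necessary for infinitely many $p$. We also prove the conjecture of Liu and Truszczynski that consistent learning of *UI-CP* trees is NP-complete.

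## Introduction

A system that learns an agent's preferences usually does so in order to make a choice for her. The options are described by the values of $p$ *issues*, and only some combinations are *feasible*: the products in a catalogue, the bundles within a budget, or the solutions of a configuration problem. Often the agent can judge only options that really exist. The system must then find her best feasible outcome by asking her to compare feasible outcomes.

Lexicographic models are a standard way to describe such an agent. *Lexicographic strategies* consult the issues in one fixed order (Schmitt and Martignon 2006; Dombi, Imreh, and Vincze 2007). In *lexicographic preference trees*, both the next issue and its preferred value may depend on the values seen so far (Booth et al. 2010). Liu and Truszczynski (2015) introduced *PLP-trees*, in which a branch may also ignore issues.

Learning these models is expensive. A tree can select a preferred value independently at each of $2^p-1$ nodes, so identifying it can take $\Omega(2^p)$ comparisons (cf. Booth et al. 2010). Liu and Truszczynski therefore looked for small trees, and proved that a smallest tree consistent with given examples is NP-hard to find. They conjectured that for the class *UI-CP* even deciding consistency is NP-complete. Wilson and George (2017) studied which alternatives can be optimal under a lexicographic model, given a fixed set of preference statements.

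In this paper, we show that an optimal choice does not require learning the tree. The number of comparisons needed is polynomial in $p$ however large the tree is, and in two natural settings it is nearly linear.

- In a catalogue of $n$ outcomes, $O(p\log p\log n)$ expected comparisons find the best $r$ outcomes, for every PLP-tree and every $r$.
- Under packing constraints, which may admit exponentially many outcomes, $O(p\log^3p)$ comparisons find a best outcome for every tree with fixed preferences. The importance of issues may be arbitrarily conditional.
- Under arbitrary constraints, $p^2$ comparisons find a best outcome for every PLP-tree.

We prove lower bounds of $\Omega(p)$ and $\Omega(p\log p)$ in the first two settings. We also show that near-linear bounds are impossible if the constraints can be explored only by polynomially many feasibility tests.

The closest earlier results concern *linear* utilities. Kane et al. (2017) introduced the method of sorting a sample and inferring further answers from it. Kane, Lovett, and Moran (2019) applied it to vectors with small integer entries, and Cohen-Addad et al. (2025) used it to optimize a linear function over any subset of $\{0,1\}^p$ with $\tilde O(p^2)$ comparisons, though not in polynomial time in general. Zilberstein et al. (2026) use such sampling to elicit linear preferences. These results cover lexicographic strategies, whose utilities have powers of two as weights. They do not cover conditional trees, which in general have no linear utility. Our catalogue algorithm follows the sampling scheme of Kane et al., with a new inference rule and certificate. The other algorithms use different ideas.

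The next section defines the choice problems. We then treat catalogues, packing constraints and arbitrary constraints, and prove the lower bounds. A short section settles the *UI-CP* conjecture, and the last one lists what remains open.

## Partial Lexicographic Preference Trees

Let $\mathcal I$ be a set of $p\ge2$ binary issues. An *outcome* $\alpha$ gives each issue $X$ a value $\alpha(X)\in\{0,1\}$. We also identify $\alpha$ with the set of issues that have value 1.

In a *PLP-tree*, each non-leaf node carries an issue and a preferred value, and no issue is repeated along a branch. An outcome descends from the root, moving left where it has the preferred value and right elsewhere. We write $\alpha\succ\beta$ if $\alpha$ reaches a leaf to the left of the leaf of $\beta$, and $\alpha\approx\beta$ if they reach the same leaf. The union $\succeq$ of these relations is a total preorder. Its reverse is the preorder of the mirror-image tree. A tree has *fixed preferences*, or is an *FP tree*, if 1 is preferred at every node. FP trees comprise the classes *UI-FP* and *CI-FP* of Liu and Truszczynski.

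### Choice Problems

An instance consists of a nonempty set $\mathcal F$ of feasible outcomes and an unknown PLP-tree. A *comparison* names two outcomes in $\mathcal F$ and is answered, correctly, by $\succ$, $\prec$ or $\approx$.

**Definition 1.** Best-choice (BESTCHOICE): find $\alpha\in\mathcal F$ such that $\alpha\succeq\beta$ for all $\beta\in\mathcal F$.

**Definition 2.** Top-choice (TOPCHOICE): given $r\le|\mathcal F|$, find a *top-$r$ set*, that is, $r$ feasible outcomes each of which is at least as good as every feasible outcome not selected.

We consider three ways to present $\mathcal F$. A *catalogue* lists it explicitly. A *feasibility oracle* takes values for some issues, and returns a feasible outcome with those values or reports that there is none. An *optimization oracle* takes nonnegative weights on the issues and returns a feasible outcome of maximum weight. Oracle calls do not involve the agent.

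We call $\mathcal F$ a *packing family* if it is closed under subsets. Budgets, resource limits and incompatibilities between items all define packing families.

## Choosing from a Catalogue

We show that the ranking of $O(p)$ random outcomes determines, on average, how most of the catalogue compares with a given outcome $\alpha$.

### Inferring Comparisons

An outcome *flips* an issue if it differs from $\alpha$ on it. For a set $R$ of outcomes and a set $J$ of issues, let $R_J$ consist of the outcomes in $R$ that flip no issue of $J$.

An issue $X$ is *low* for $R$ if every outcome of $R$ that flips $X$ is strictly worse than every outcome of $R$ that does not. It is *high* for $R$ if the same holds with "strictly better". Both properties may hold vacuously, and both pass to subsets of $R$. Algorithm 1 uses them to restrict the possible relations of an outcome $y$ to $\alpha$. It makes no comparisons.

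**Algorithm 1:** Procedure *infer*

**Input:** a set $R\ni\alpha$ whose ranking is known, and an outcome $y$
**Output:** a set $O$ of possible relations of $y$ to $\alpha$

1. $J\leftarrow\emptyset$; $O\leftarrow\emptyset$;
2. **while** some $X\notin J$ that $y$ does not flip is low or high for $R_J$ **do** add $X$ to $J$;
3. **if** $y$ flips an issue that is low for $R_J$ **then** add $\prec$ to $O$;
4. **if** $y$ flips an issue that is high for $R_J$ **then** add $\succ$ to $O$;
5. **if** all outcomes in $R_J$ are equivalent **then** add $\approx$ to $O$;
6. **return** $O$.

**Proposition 1.** *The true relation of $y$ to $\alpha$ belongs to $O$.*

*Proof.* Let $X_1,\dots,X_k$ label the nodes that $y$ and $\alpha$ pass together before they separate or reach a leaf. By the definition of the preorder, $X_i$ is low or high for $R_{\{X_1,\dots,X_{i-1}\}}$. If the final set $J$ contains $X_1,\dots,X_{i-1}$, then $X_i$ is also low or high for $R_J$. Since the loop has stopped, $X_i\in J$. By induction, $R_J\subseteq R_{\{X_1,\dots,X_k\}}$.

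If the next node is a leaf, all of $R_J$ reaches it and line 5 applies. Otherwise, $y$ flips the issue at that node. This issue is low for $R_J$ if $y\prec\alpha$, and high for $R_J$ if $y\succ\alpha$. □

We say that $R$ *resolves* $y$ if $|O|=1$.

**Proposition 2.** *Every set $S\ni\alpha$ of outcomes has a subset $K$ of size at most $4p+2$ such that every $R$ with $K\cup\{\alpha\}\subseteq R\subseteq S$ resolves every $y\in S$.*

*Proof.* We put the following outcomes of $S$ into $K$ whenever they exist, breaking ties by a fixed rule:

- for each issue $X$, a best outcome $\beta_X\preceq\alpha$ that flips $X$;
- for each issue $X$, a best outcome $\gamma_X\preceq\beta_X$ that does not flip $X$;
- a best outcome $\delta\prec\alpha$;
- the outcomes $\beta'_X,\gamma'_X,\delta'$ defined in the same way for the reversed order.

Call $I\subseteq S$ an *interval* if $x\preceq z\preceq x'$, with $x,x'\in I$ and $z\in S$, implies $z\in I$. Let $I$ be an interval containing $\alpha$, and let $X$ be low for $I\cap R$. We claim that $X$ is low for $I$.

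Let $x\in I$ flip $X$. If $x\succeq\alpha$, then $\alpha\preceq\beta'_X\preceq x$. Hence $\beta'_X\in I\cap R$, and the pair $\beta'_X\succeq\alpha$ contradicts the assumption on $X$. Thus $x\prec\alpha$. Now suppose that some $x'\in I$ with $x'\preceq x$ does not flip $X$. Then $x\preceq\beta_X$, and so $x'\preceq\gamma_X\preceq\beta_X\preceq\alpha$. Both $\beta_X$ and $\gamma_X$ lie in $I\cap R$, again a contradiction. The claim follows, and it implies that $I_{\{X\}}$ is an interval. The symmetric statements hold for high issues.

Consequently, $S_J$ remains an interval throughout the loop. It contains $\alpha$ and $y$, and $S_J\cap R=R_J$. If line 3 applies, the claim gives $y\prec\alpha$. If line 4 applies, it gives $y\succ\alpha$. If $y\not\approx\alpha$, then $R_J$ contains $\delta$ or $\delta'$, and line 5 does not apply. Thus $O$ contains no relation other than the true one. □

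### The TOPCHOICE Problem

**Theorem 3.** *For every PLP-tree, every catalogue of $n\ge2$ outcomes and every $r$,* TOPCHOICE *is solved by an algorithm that is always correct, makes $O(p\log p\log n)$ expected comparisons and runs in expected polynomial time.*

*Proof.* We shrink the instance in rounds. Suppose a top-$r$ set of $U$ is sought. We may assume $r\le|U|/2$, since otherwise we reverse the order and seek the complement. Let $t=64p+32$. If $|U|\le t$, we sort $U$.

Otherwise, we draw $\alpha,y_1,\dots,y_t$ independently and uniformly from $U$, and sort the set $R$ of these outcomes with $O(p\log p)$ comparisons. Algorithm 1 divides $U$ into the sets $U^\succ,U^\approx,U^\prec$ of resolved outcomes and the set $U^?$ of unresolved ones.

If $|U^\succ|+|U^\approx|\ge r$, we keep only $U^\succ$, $U^?$ and $\max(0,r-|U^\succ|)$ members of $U^\approx$. By Proposition 1, at least $r$ of the outcomes kept are at least as good as $\alpha$, and no discarded outcome is better than $\alpha$. Hence a top-$r$ set of the outcomes kept is a top-$r$ set of $U$.

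To bound $|U^?|$, fix $\alpha$ and imagine one more draw $y_{t+1}$. Apply Proposition 2 to $S=\{\alpha,y_1,\dots,y_{t+1}\}$. Call an index $i$ *essential* if $y_i\in K$ and $y_j\ne y_i$ for all $j\ne i$. There are at most $4p+2$ essential indices. If $t+1$ is not essential, then $K\subseteq R$, so $R$ resolves $y_{t+1}$. By symmetry,
$$\mathbb E\,|U^?|\le\frac{4p+2}{t+1}\,|U|<\frac{|U|}{16}.$$
Thus, for each $\alpha$, we have $|U^?|\le|U|/8$ with probability at least $1/2$.

List $U$ from best to worst. Since $|U|\ge72$, with probability at least $1/9$ the position of $\alpha$ lies between $5|U|/8$ and $3|U|/4$. When both events occur, $|U^\succ|+|U^\approx|\ge|U|/2\ge r$, and at most $3|U|/4+|U|/8=7|U|/8$ outcomes are kept. The expected number of rounds is therefore $O(\log n)$. □

Theorem 3 extends to issues with finite domains, where each node ranks the values of its issue. We introduce a binary indicator for each value, and replace each node by a right-going path that tests its indicators from the best value down. The bound then holds with $p$ equal to the sum of the domain sizes.

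## Choosing under Packing Constraints

A packing family can have $2^{\Omega(p)}$ members, and then Theorem 3 gives only a quadratic bound, up to a logarithm. In this section, $\mathcal F$ is a packing family and the tree is an FP tree. We treat outcomes as sets and write $S+e$ for $S\cup\{e\}$.

Start at the root with $S=\emptyset$. At a node labeled $e$, add $e$ to $S$ and go left if $S+e\in\mathcal F$. Otherwise, go right. Let $g_1,\dots,g_m$ be the issues added, and let $G_i=\{g_1,\dots,g_i\}$. For $A\in\mathcal F$, let $d(A)$ be the largest $i$ with $G_i\subseteq A$.

A feasible superset of $G_i$ contains none of the issues rejected before $g_{i+1}$. It therefore follows this walk to the node of $g_{i+1}$, or to the final leaf if $i=m$. Hence, for feasible $A$ and $B$,
$$d(A)>d(B)\quad\text{implies}\quad A\succ B.\tag{1}$$
In particular, every feasible superset of $G_m$ is a best outcome.

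Finding $g_{i+1}$ from $G_i$ is a search among up to $p$ issues. As importance is conditional, that search need not help with the next one. We will define a potential of range $O(p\log p)$ that falls substantially whenever the next issue is hard to find.

### A Potential Function

Our potential is the logarithmic objective of proportional fairness (Kelly 1997), optimized approximately by the method of Frank and Wolfe (1956). For a distribution on feasible sets, let $q_e$ be the probability that the set contains $e$, and put $u_e=q_e+1/p$.

**Proposition 4.** *For each $S\in\mathcal F$, there is a distribution on the feasible supersets of $S$ such that every feasible $A\supseteq S$ satisfies*
$$\sum_{e\in\mathcal I}\frac{\mathbf 1_A(e)-q_e}{u_e}\le1.\tag{2}$$
*Given an optimization oracle, it can be computed explicitly in polynomial time.*

*Proof.* Start with all the mass on $S$. To find a feasible $A\supseteq S$ maximizing the left side of (2), call the oracle with weight $p^2+1$ on the issues in $S$ and weight $1/u_e\le p$ on the others. If (2) fails for $A$, move a fraction $\lambda=1/(2p^3)$ of the mass to $A$.

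Each summand in (2) has absolute value at most $p$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. So the move raises $\sum_e\ln u_e$ by at least $\lambda-\lambda^2p^3=\lambda/2$. This sum ranges over an interval of length $p\ln(p+1)$, so there are $O(p^4\log p)$ moves. □

Fix one such distribution for each $S$, and denote its vectors by $q^S$ and $u^S$. For feasible $S\subseteq S'$, define
$$\varphi(S)=\sum_e\ln u^S_e-2|S|,\qquad\Delta(S,S')=\varphi(S)-\varphi(S').$$
The quantity $\Delta$ is additive along chains, and it is computed without comparisons. It never exceeds $p\ln(p+1)+2p$.

**Proposition 5.** *Let $S\subseteq S'$ be feasible and let $\Delta=\Delta(S,S')$. Then*

*(a) $\Delta\ge|S'\setminus S|$;*

*(b) $u^S_e\ge1/(2\Delta)$ for every $e\in S'\setminus S$;*

*(c) at most $6\Delta$ issues satisfy $u^{S'}_e<u^S_e/2$.*

*Proof.* The case $S=S'$ is trivial, so let $S\neq S'$. Put $\rho_e=u^{S'}_e/u^S_e$ and $\psi(\rho)=\rho-1-\ln\rho\ge0$. Averaging (2) for $S$ over the distribution chosen for $S'$ gives $\sum_e(\rho_e-1)\le1$. Therefore,
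$$\Delta=2|S'\setminus S|-\sum_e\ln\rho_e\ \ge\ |S'\setminus S|+\sum_e\psi(\rho_e).$$
This proves (a). If $e\in S'\setminus S$, then $q^{S'}_e=1$ and $\rho_e\ge1/u^S_e$. Since $\psi(\rho)\ge\rho/2-1$, we get $\Delta\ge\rho_e/2$, which proves (b). Finally, $\psi(\rho)\ge\ln2-1/2>1/6$ for $\rho<1/2$, which proves (c). □

### The BESTCHOICE Problem

We need two subroutines.

**Chains.** Let $S\subsetneq B$ be feasible. Start with $W=B\setminus S$. While $|W|>1$, split $W$ into halves $W_1,W_2$, and keep a half for which $S\cup W_i$ is at least as good as the other union. Both unions are feasible. Let $\mathit{next}(S,B)$ be the final set $S\cup W$. This takes at most $\lceil\log_2p\rceil$ comparisons. By (1), if $S=G_i$ and $g_{i+1}\in B$, then $\mathit{next}(S,B)=G_{i+1}$.

For feasible $S\subseteq B$, let $\mathit{chain}(S,B,\tau)$ be the sequence with $S_0=S$ and $S_{j+1}=\mathit{next}(S_j,B)$. It ends at the first $S_j$ such that $S_j=B$ or $\Delta(S,S_j)>\tau$. By Proposition 5(a), it has at most $\tau+1$ steps.

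**Covers.** Let $\mathit{cover}(S,t)$ be a family of feasible supersets of $S$ whose union contains every issue with $q^S_e\ge1/(8t)$. For any set of such issues, some set in the support of the distribution for $S$ contains at least a $1/(8t)$ fraction of them. A greedy choice thus gives a cover with at most $8t\ln p+1$ members, without comparisons.

Algorithm 2 advances along the optimal walk with a budget $t$ of potential. It spends half the budget recursively, repairs the first step that the recursive call may have missed, and then spends the other half.

**Algorithm 2:** The recursive procedure *extend*

**Input:** $S\in\mathcal F$ and a power of two $t\ge1/2$
**Output:** a feasible superset of $S$

1. **if** $t<1$ **then return** $S$;
2. $B_1\leftarrow\mathit{extend}(S,t/2)$;
3. let $S_0,\dots,S_k$ be the members of $\mathit{chain}(S,B_1,t/2)$ with $\Delta(S,S_j)\le t/2$;
4. **if** $t>p/8$ **then** $D\leftarrow\mathcal I$ **else** $D\leftarrow\{e:u^{S_k}_e<u^S_e/2\}$;
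5. $\mathcal A\leftarrow\{B_1\}\cup\mathit{cover}(S_k,t)$;
6. **for** each $e\in D$ with $S+e\in\mathcal F$ **do** add $S_j+e$ to $\mathcal A$, for the largest $j\le k$ that makes it feasible;
7. $B_2\leftarrow$ a best member of $\mathcal A$;
8. $S'\leftarrow$ the last member of $\mathit{chain}(S,B_2,t/2)$;
9. **return** the better of $B_2$ and $\mathit{extend}(S',t/2)$.

**Proposition 6.** *The output of $\mathit{extend}(G_h,t)$ contains $G_j$ for every $j\ge h$ with $\Delta(G_h,G_j)\le t$.*

*Proof.* We use induction on $t$. For $t=1/2$, only $j=h$ qualifies, by Proposition 5(a).

Let $t\ge1$ and $S=G_h$. Let $i$ be the largest index with $\Delta(S,G_i)\le t/2$. By induction, $G_i\subseteq B_1$. The output is at least as good as $B_1$, so it contains $G_i$ by (1). We are done unless $i<m$ and $\Delta(S,G_{i+1})\le t$. Assume this, and put $g=g_{i+1}$.

We first show that some member of $\mathcal A$ contains $G_{i+1}$. The sequence in line 3 begins with $G_h,\dots,G_i$. If $g\in D$, then line 6 adds a superset of $G_i+g$, because $G_i+g$ is feasible. If $g\notin D$, then $t\le p/8$, and Proposition 5(b) gives
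$$q^{S_k}_g=u^{S_k}_g-\frac1p\ \ge\ \frac{u^S_g}{2}-\frac1{8t}\ \ge\ \frac1{8t}.$$
So a member of the cover contains $S_k+g$, which contains $G_{i+1}$.

By (1), $G_{i+1}\subseteq B_2$. The chain in line 8 therefore passes through $G_h,\dots,G_i$ and ends at $S'=G_{i+1}$. If $j>i$ and $\Delta(S,G_j)\le t$, then $\Delta(S',G_j)<t/2$ by additivity. By induction, the second recursive call returns a superset of $G_j$. By (1), the output contains $G_j$ as well. □

**Theorem 7.** *For every FP tree and every packing family,* BESTCHOICE *is solved deterministically with $O(p\log^3p)$ comparisons. Given an optimization oracle, the algorithm runs in polynomial time.*

*Proof.* Let $t$ be the least power of two with $t\ge p\ln(p+1)+2p$. By Proposition 6, $\mathit{extend}(\emptyset,t)$ contains $G_m$, so it is a best outcome.

Let $C(t)$ be the largest number of comparisons made by a call with budget $t$, whether or not its argument lies on the optimal walk. By Proposition 5(c), $|D|\le8t$ in both cases of line 4. Hence $|\mathcal A|=O(t\log p)$. The two chains also take $O(t\log p)$ comparisons. Thus
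$$C(t)\le2C(t/2)+O(t\log p),$$
which gives $C(t)=O(t\log t\log p)=O(p\log^3p)$. There are $O(t)$ calls, and each takes polynomial time by Proposition 4. □

## Choosing under Arbitrary Constraints

Without any assumption on the tree or on $\mathcal F$, a quadratic number of comparisons is enough.

**Theorem 8.** *For every PLP-tree and every feasible set,* BESTCHOICE *is solved deterministically with at most $p^2$ comparisons. Given a feasibility oracle, the algorithm runs in polynomial time.*

*Proof.* A *literal* is an issue together with a value. We fix literals one at a time, so that the set $Q$ of feasible outcomes satisfying them always contains a best outcome. Let $Q_\ell$ be the part of $Q$ that satisfies a literal $\ell$.

Suppose that $k\ge1$ issues vary on $Q$, and let $L$ be the set of their $2k$ literals. While there are $\ell,\ell'\in L$ and outcomes $x\in Q_\ell\setminus Q_{\ell'}$ and $x'\in Q_{\ell'}\setminus Q_\ell$, compare $x$ with $x'$. Delete $\ell'$ from $L$ if $x\succeq x'$, and delete $\ell$ otherwise. The oracle finds such outcomes. After at most $2k-1$ comparisons, the sets $Q_\ell$ with $\ell\in L$ form a nonempty chain under inclusion. We fix a literal whose set is largest.

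If all outcomes in $Q$ are equivalent, this step retains a best outcome. Otherwise, consider the first node of the tree at which members of $Q$ part, and let $\ell^*$ be its preferred literal. Every outcome in $Q_{\ell^*}$ is strictly better than every other outcome in $Q$, so $\ell^*$ is never deleted. The set retained contains $Q_{\ell^*}$, and hence a best outcome.

Each step lowers $k$, and $Q$ is a single outcome when $k=0$. The number of comparisons is at most $\sum_{k=1}^p(2k-1)=p^2$. □

## Lower Bounds

For a sequence $z_1,\dots,z_M$ of issues, the *path tree* is the FP tree that tests them in order, omitting repetitions, and stops at the first value 0. In our instances $\{z_1,\dots,z_M\}$ is feasible, so every best outcome contains it.

We give the algorithm more information than comparisons do. In *phase* $s$, the issues $z_1,\dots,z_s$ have been disclosed. The algorithm may *probe* a feasible set $A$. If $A$ contains the disclosed issues and $s<M$, a *trial* checks whether $z_{s+1}\in A$. If so, $z_{s+1}$ is disclosed, and $A$ is tried again in the next phase.

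Probing two sets determines how they compare. We also probe the output. Thus a correct run with $c$ comparisons reaches phase $M$ with at most $2c+1$ probes. Within a phase, every trial except possibly the first starts a new probe.

### Known Constraints

**Theorem 9.** *Let $1\le r\le p/8$, and let $\mathcal F$ consist of all sets of size at most $r$. Every always-correct algorithm for* BESTCHOICE *makes $\Omega(p\log(r+1))$ expected comparisons on some path tree.*

*Proof.* Let $z_1,\dots,z_r$ be uniformly random distinct issues. When phase $s$ begins, $z_{s+1}$ is uniform among $p-s$ candidates. Each trial covers at most $r-s$ of them, so the phase takes at least $(p-s)/(2(r-s))$ trials in expectation. With $H_r=\sum_{i\le r}1/i$, the expected number of probes is at least $7pH_r/16-r\ge pH_r/4$. □

Taking $r=1$ gives $\Omega(p)$ for a catalogue of $p+1$ outcomes. Taking $r=\lfloor p/8\rfloor$ gives $\Omega(p\log p)$ for a packing family.

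### Constraints Given by a Feasibility Oracle

We now show that a feasibility oracle cannot replace the optimization oracle in Theorem 7. Hiding structure behind cardinality bounds on random subsets goes back to Karp, Upfal, and Wigderson (1988). We nest such bounds so that the same issues have to be searched many times.

**Theorem 10.** *Let $p=4^{20h}$. There is a distribution on packing families, feasibility oracles for them, and path trees with the following property. Every randomized algorithm that makes polynomially many oracle calls and at most $p^{21/20}/100$ comparisons solves* BESTCHOICE *with probability $o(1)$ as $h\to\infty$.*

*Proof.* (Construction) Put $N=4^{19h}$ and $r=4^{17h-1}$. For $1\le j\le h$ and $1\le a\le16$, let
$$c_j(a)=4^{h-1+16j-a}.$$
These numbers lie between $4^{h-1}$ and $r/4$. Also, $c_j(a)\le c_i(a')$ whenever $j<i$.

We index sets of issues by strings of length at most $h$ over $\{1,\dots,16\}$. The empty string gets $\mathcal I$. Given $K_v$, each $K_{va}$ is an independent, uniformly random subset of $K_v$ of size $|K_v|/4$. Strings of length $h$ are called *words*, and are ordered lexicographically. For a word $w$ we have $|K_w|=N$, and we write $w|j$ for its prefix of length $j$.

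For each word $w$ in order, draw a *block* of $r/2$ issues independently and uniformly from $K_w$. The blocks together form the sequence $z_1,\dots,z_M$, where $M=16^hr/2=N/8$.

Let $A_w$ be the set $A$ with the issues of all blocks before $w$ removed. Call $A$ *$w$-admissible* if
$$|A_w|\le r\qquad\text{and}\qquad|A_w\setminus K_{w|j}|\le c_j(w_j)\ \text{ for }j=1,\dots,h.$$
A set is feasible if it is admissible for some word. This defines a packing family, and $\{z_1,\dots,z_M\}$ is admissible for the last word.

Given a partial assignment, the oracle returns the set of issues assigned 1 if that set is feasible, and reports failure otherwise. It is thus a membership test. We may assume that the algorithm tests every set before probing it.

(Later words stay hidden) In phase $s<M$, let the *current word* $w$ be the one whose block contains position $s+1$. We also disclose $K_v$ for every prefix $v$ of a word up to $w$. In the *ideal run*, the oracle accepts a set only if it is admissible for a word up to $w$. In phase $M$ it answers truthfully. The history of this run in phase $s$ depends only on the algorithm's coins, the disclosed sets and $z_1,\dots,z_{s+1}$. Condition on these, and consider a query $A$.

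Fix a word $w'>w$, and let $j$ be the first position where the two differ. We bound the probability that $A$ is $w'$-admissible but not $w$-admissible. Put $A^\circ=A\setminus\{z_1,\dots,z_s\}$.

Suppose first that $|A^\circ|\le c_j(w_j)$ and that $A$ is $w'$-admissible. For $i<j$, all blocks from $w$ to $w'$ lie in $K_{w|i}=K_{w'|i}$, so the $i$th conditions for $w$ and $w'$ coincide. For $i\ge j$, we have $A_w\setminus K_{w|i}\subseteq A^\circ$, so the $i$th condition for $w$ holds. Finally, $|A_w|\le r/2+r/4$. Thus $A$ is $w$-admissible.

Suppose next that $|A^\circ|>c_j(w_j)\ge4c_j(w'_j)$. If $A$ is $w'$-admissible, then more than half of $A^\circ$ lies in $K_{w'|j}$, or more than a quarter of it occurs among $z_{s+1},\dots,z_M$. The set $K_{w'|j}$ is an undisclosed random quarter of its parent. Given all the sets $K_v$, the issues $z_{s+2},\dots,z_M$ are independent, and in expectation at most $M|A^\circ|/N=|A^\circ|/8$ of them fall in $A^\circ$. By Chernoff bounds, which also hold for sampling without replacement, both events have probability $e^{-\Omega(|A^\circ|)}\le e^{-\Omega(4^h)}$.

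A union bound over the $16^h$ words and the polynomially many queries shows that the real and ideal runs coincide with probability $1-o(1)$.

(The ideal run is slow) Each probed set has at most $r$ undisclosed issues. When phase $s$ begins, $z_{s+1}$ is uniform on $K_w$. Let $k=N/(4r)=4^{2h}$. The first $k$ trials of the phase cover at most $M+kr<N/2$ issues. So, whatever happened earlier, the phase ends within $k$ trials with probability less than $1/2$.

The probability that the run reaches phase $M$ with fewer than $M/4$ phases lasting beyond $k$ trials is therefore $e^{-\Omega(M)}$. Outside this event, reaching phase $M$ takes at least $kM/4=p^{21/20}/32$ probes. The algorithm makes at most $p^{21/20}/50+1$, which is fewer. □

## Learning UI-CP Trees

A PLP-tree is *collapsible* if one ordering of the issues is respected by all its branches. *UI-CP* trees are the general compact representations of such trees. The problem CONSLEARN asks whether some tree in a class agrees with a given set of comparisons. Liu and Truszczynski (2015) classified it for every class except *UI-CP*, where they observed membership in NP and conjectured hardness.

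**Theorem 11.** *The* CONSLEARN *problem is NP-complete for class UI-CP.*

*Proof.* We reduce from 3-SAT with three distinct variables in each clause. We use issues $P_v,N_v$ for each variable $v$, an issue $C_c$ for each clause $c$, and an issue $Z$. For the $i$th literal of a clause, let $(A_i,B_i)$ be $(P_v,N_v)$ if the literal is $v$, and $(N_v,P_v)$ if it is $\neg v$. The clause $c$ contributes the following examples, with $C_c$ added to both sides of each:
$$\{Z\}\succ\emptyset,\qquad\{B_1,B_2,B_3\}\succ\{Z\},\qquad\{A_i,Z\}\succ\{B_i\}\quad(i=1,2,3).$$

($\Rightarrow$) Take a satisfying assignment. Order the clause issues first and $Z$ last, and put $P_v$ before $N_v$ exactly when $v$ is true. Prefer 1 at all nodes. Test the clause issues along a right-going path. To the left of $C_c$, attach the right-going path $A_i,B_i,Z$, where the $i$th literal of $c$ is true. This tree respects the ordering and satisfies all examples.

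($\Leftarrow$) Take a consistent collapsible tree. Make $v$ true exactly when $P_v$ precedes $N_v$ in its ordering, extended to all issues. Each example of a clause $c$ follows the branch of the outcome $\{C_c\}$ until it is decided. The first example forces $Z$ to occur on this branch with 1 preferred. The second must then be decided above $Z$, by some $B_i$ with 1 preferred. So $\{A_i,Z\}\succ\{B_i\}$ must be decided above $B_i$, by $A_i$. Hence the $i$th literal of $c$ is true. □

## Conclusions and Future Work

An agent whose preferences form a PLP-tree of any size can be given a best feasible outcome after at most $p^2$ comparisons of feasible outcomes. Nearly linearly many suffice for catalogues of polynomial size, and for packing constraints with fixed preferences. Figure 1 collects the bounds for polynomial-time algorithms.

| Feasible set and access | Trees | Upper bound | Lower bound |
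|---|---|---|---|
| Catalogue of size $n$ | all | $O(p\log p\log n)$, expected | $\Omega(p)$ for $n=p+1$ |
| Packing family, optimization oracle | FP | $O(p\log^3p)$ | $\Omega(p\log p)$ |
| Arbitrary set, feasibility oracle | all | $p^2$ | $\Omega(p^{21/20})$ for $p=4^{20h}$ |

Figure 1: Number of comparisons for BESTCHOICE

We have not determined the exponent in the last row. We also do not know whether an optimization oracle allows a near-linear bound for all trees and all feasible sets, since the proof of Theorem 7 uses both fixed preferences and closure under subsets. Finally, all our algorithms assume that every answer agrees with one PLP-tree. Extending them to agents who are only approximately lexicographic is a natural next step.
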